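# Entry-wise Limits of Connectome Smoothing When Only Two Block Sizes Are Constrained

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang et al. showed that, in a fixed positive definite stochastic blockmodel, low-rank smoothing multiplies the mean squared error of an entry of the sample mean graph by about $1/a+1/b$, where $a$ and $b$ are the sizes of the two blocks involved. We determine what these two sizes guarantee on their own. Edges are independent and the two blocks are exact but unknown. The rest of the $N$-vertex mean graph is arbitrary. Risk is measured in units of $1/(4M)$, the worst-case variance of the mean of $M$ graphs. When $a\asymp b$ and $\log N\ll a\ll N$, the entry-wise minimax risk is
$$(2+o(1))\log(N/a)\,(1/a+1/b),$$
uniformly in $M$. One exponential-time estimator attains this without knowing $a$ or $b$, and the lower bound already holds with five blocks. For all block sizes, a polynomial-time estimator has risk $O(N\log^2(MN)/(ab))$. For $a,b\le N/5$, polynomials of degree $1\le D\le\min(a,b)^2/N$ have worst-case risk at least of order $N/(ab)$. Finally, for fixed $M$, we give a positive definite blockmodel in which unclipped eigenvalue truncation has mean squared error at least of order $N^{-4/5}$ on a block holding half the vertices, at every rank up to $N^{4/5}$. Order $1/N$ is attainable on that block.

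## 1 Introduction

Connectome studies often have many brain regions and few subjects, so the sample mean of the observed graphs is noisy. Smoothing reduces this noise by pooling similar regions. When the question concerns a particular pair of regions, the relevant error is that of a single entry.

Tang et al. [1] computed this error for the best low-rank approximation of the sample mean. They consider a stochastic blockmodel (SBM) whose block matrix is fixed and positive definite, and let the number of vertices $N$ grow. If vertices $i$ and $j$ lie in blocks of sizes $n_i=\rho_iN$ and $n_j=\rho_jN$, the ratio of the smoothed to the unsmoothed mean squared error is asymptotic to
$$\frac1{n_i}+\frac1{n_j}=\frac{1/\rho_i+1/\rho_j}{N}.\tag{1}$$
Only two block sizes appear in (1). Its derivation, however, needs the whole mean graph to have low rank, and the human connectomes studied in [1] are far from low rank. This suggests asking whether (1) can be achieved with no assumption on the other vertices.

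We show that it can be achieved after multiplication by $2\log(1/\rho_i)$, and that this factor, including the constant 2, is asymptotically necessary. The statement concerns worst-case mean squared error under independent edges, for comparable block sizes between $\log N$ and $N$ in order of magnitude. In polynomial time we obtain (1) with the sum $1/\rho_i+1/\rho_j$ replaced by the product $1/(\rho_i\rho_j)$, up to logarithms. A lower bound for low-degree polynomials has the same product form. An example shows that eigenvalue truncation does not provide either guarantee over a wide range of ranks.

Work since [1] has refined the low-rank theory in several directions. These include efficient estimation of block probabilities and latent positions [2, 3], entry-wise perturbation bounds [4], row-wise minimax bounds [5], and the effect of a misspecified rank [6]. Nearest-neighbor methods give entry-wise bounds in factor models [7]. All of these place a model on the entire matrix. The minimax rate for $K$-block models [8] averages the error over all entries and depends on $K$. The closest lower bound is due to Castillo and Orbanz [9]. For a fixed number of blocks, they show that the uniform quadratic risk for a connectivity parameter is at least of order $1/N$, with upper bounds along specific submodels. Leaving most of a graph unconstrained is also the idea behind semirandom models [10], where the goal is to recover a planted set. We know of no earlier determination of the entry-wise minimax risk in terms of the two block sizes.

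Our tools have established sources. The first estimator is the specialists algorithm of Freund et al. [11], with forecasts averaged as in [12]. Chatterjee and Goswami [13] used this kind of aggregation to bound average risk on many regions at once. Applied to submatrices, their general theorem gives a block-averaged form of our Lemma 4.1 for one graph, up to constants and logarithms. The sharp lower bound adapts the truncated second moment method of Butucea and Ingster [14] to a centered perturbation passing through a prescribed entry. The polynomial-time estimator combines defensive forecasting [15] with a matrix exponential potential [16], and enforces a form of multicalibration [17]. Dwork et al. [18] apply kernel-based defensive forecasting to edge prediction. The low-degree calculation follows the method surveyed in [19], and related bounds for submatrices and graphons appear in [20, 21].

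## 2 Statistical Connectome Models

### 2.1 Independent Edge Model

We observe $M\ge1$ independent undirected graphs $A^{(1)},\dots,A^{(M)}$ on $N\ge2$ vertices, without self-loops. The entries $A^{(m)}_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{ij}$. The symmetric matrix $P$ is the mean graph, and its diagonal is ignored. The sample mean is $\bar A$.

### 2.2 Blocks of an Arbitrary Mean Graph

**Definition 2.1 (Blocks).** Vertices $i$ and $i'$ are *twins* if $P_{ik}=P_{i'k}$ for all $k\notin\{i,i'\}$. The *block* of $i$ consists of $i$ and its twins, and $n_i$ denotes its size.

Two vertices are twins exactly when transposing them preserves $P$, so the blocks partition the vertices. Vertices with the same SBM label are twins. No restriction is placed on the number of blocks, and most of them may be singletons.

For $i\ne j$, let $E_{ij}$ be the set of unordered pairs of distinct vertices with one end in the block of $i$ and the other in the block of $j$. The permutations that preserve each block also preserve $P$, and they act transitively on $E_{ij}$. In particular, $P$ is constant on $E_{ij}$. Our parameter space is
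$$\mathcal P(a,b)=\{P:\ n_1\ge a,\ n_2\ge b\}.$$

## 3 Estimators

Both estimators read the data sequentially and forecast each bit before seeing it. Neither is given the blocks or their sizes.

### 3.1 Aggregated Estimator $\hat P^{\mathrm{agg}}$

There are two kinds of *expert*. An ordered pair $(S,T)$ of disjoint nonempty vertex sets owns the pairs joining $S$ to $T$. A set $S$ with $|S|\ge2$ owns the pairs inside $S$. Their initial weights are, respectively,
$$\Big[2N^2\tbinom N{|S|}\tbinom N{|T|}\Big]^{-1}\qquad\text{and}\qquad\Big[2N^2\tbinom N{|S|}\Big]^{-1}.$$
These weights sum to at most 1. We write $e\in E$ when expert $E$ owns the pair $e$, and $w_E$ for its current weight. If $t$ bits have been read on its pairs and $h$ of them were ones, the expert forecasts $f_E=(h+1)/(t+2)$.

**Algorithm 1 (computing $\hat P^{\mathrm{agg}}$).**

1. Order the vertex pairs uniformly at random. The graphs are read one after another, each in this order.
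2. Read the first $m_0=\lfloor M/N^2\rfloor$ graphs without changing the weights.
3. For $m>m_0$, before reading $y=A_e^{(m)}$, set
$$f_e^{(m)}=\frac{\sum_{E\ni e}w_Ef_E}{\sum_{E\ni e}w_E}.$$
Then, for each $E\ni e$, multiply $w_E$ by $f_E/f_e^{(m)}$ if $y=1$, and by $(1-f_E)/(1-f_e^{(m)})$ if $y=0$.
4. Return $\hat P^{\mathrm{agg}}_e=(M-m_0)^{-1}\sum_{m>m_0}f_e^{(m)}$.

### 3.2 Calibrated Estimator $\hat P^{\mathrm{cal}}$

Algorithm 1 has exponentially many experts. The second estimator instead keeps polynomially many residual matrices small in operator norm. Put $G=MN$ and $\lambda=\log(4MN^2)$. For $c\in\{0,1/G,\dots,1\}$, let $\phi_c(x)$ be $G(x-c)$ clipped to $[-1,1]$.

**Algorithm 2 (forecasting $M'\le M$ graphs on $N'\le N$ vertices).**

1. Label the vertices by the residues modulo $N'$, uniformly at random. Split the pairs into $N'$ matchings according to the sum of their labels. Set $\eta=\sqrt{2\lambda/(M'N')}$, and let each $R_c$ be the $N'\times N'$ zero matrix.
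2. For each graph $m$ and each matching, do the following.
   - For every $e$ in the matching, form the piecewise linear function $g_e(x)=\sum_c\phi_c(x)[\sinh(\eta R_c)]_e$, using the matrix hyperbolic sine.
   - Set $f_e^{(m)}=0$ if $g_e(0)\le0$. Otherwise set $f_e^{(m)}=1$ if $g_e(1)\ge0$. In the remaining case take a root of $g_e$ in $(0,1)$.
   - Read the matching. For every $c$ and $e$, add $(A_e^{(m)}-f_e^{(m)})\phi_c(f_e^{(m)})$ to the two entries of $R_c$ indexed by $e$.
3. Return $\bar f_e=\frac1{M'}\sum_mf_e^{(m)}$.

**Algorithm 3 (computing $\hat P_{ij}^{\mathrm{cal}}$).** Let $k=\lceil2\lambda\rceil$. Each run of Algorithm 2 uses fresh randomness.

1. If $M\ge k$, run Algorithm 2 on $k$ disjoint batches of $\lfloor M/k\rfloor$ graphs.
2. If $M<k$, assign the vertices other than $i,j$ independently and uniformly to $J=\lceil k/M\rceil$ groups. For each graph and each group, run Algorithm 2 on the subgraph induced by that group together with $i$ and $j$.
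3. Return a median of the values $\bar f_{ij}$ obtained.

Computing all entries takes a number of arithmetic operations and matrix exponentials that is polynomial in $M$ and $N$.

## 4 Theoretical Results

The worst-case mean squared error of $\bar A_{12}$ on $\mathcal P(a,b)$ is $1/(4M)$. We use it as the unit of risk, and define
$$\mathsf R_P(\hat P_{ij})=4M\,\mathbb E_P(\hat P_{ij}-P_{ij})^2,\qquad \mathsf R^*(a,b)=\inf_{\hat P_{12}}\ \sup_{P\in\mathcal P(a,b)}\mathsf R_P(\hat P_{12}).$$
The relative efficiency of [1] equals $\mathsf R_P/(4P_{ij}(1-P_{ij}))$. Lower bounds on $\mathsf R_P$ therefore apply to it directly. Upper bounds apply up to a constant when $P_{ij}$ stays away from 0 and 1. All proofs are in Appendix A.

### 4.1 Minimax Risk

Write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence. Set $H_{ij}=\log\binom N{n_i}+\log\binom N{n_j}$ if $i$ and $j$ lie in different blocks, and $H_{ij}=\log\binom N{n_i}$ otherwise.

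**Lemma 4.1.** *For all $N,M,P$ and $i\ne j$,*
$$\mathsf R_P(\hat P^{\mathrm{agg}}_{ij})\le2M\,\mathbb E\,\mathrm{kl}(P_{ij},\hat P^{\mathrm{agg}}_{ij})\le\frac{2(H_{ij}+6\log N)}{(1-N^{-2})\,|E_{ij}|}.$$

**Theorem 4.2.** *Let $N\to\infty$ with $a\asymp b$, $a/N\to0$ and $a/\log N\to\infty$. Let $M\ge1$ depend arbitrarily on $N$. Then*
$$\mathsf R^*(a,b)=(2+o(1))\,\log\frac Na\,\Big(\frac1a+\frac1b\Big).\tag{2}$$
*The estimator $\hat P^{\mathrm{agg}}$ attains (2), and the lower bound holds already over the members of $\mathcal P(a,b)$ with at most five blocks. If these are further required to have a positive definite block matrix, the minimax risk is still at least*
$$(1-o(1))\,\frac{\log(N/a)}{64\max(a,b)}.$$

Thus an arbitrary mean graph on the remaining vertices is asymptotically no harder than a five-block model. Like (1), the answer does not depend on $M$. The last assertion shows that no estimator achieves (1) uniformly, even up to a constant, over the positive definite models of [1]. There is no conflict with [1], which holds the block matrix fixed as $N$ grows.

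For $K$ equal blocks, Lemma 4.1 gives risk $O(K\log(eK)/N)$ at every entry whenever $K\le N/\log N$. The block matrix may be singular or indefinite, and its rows may be arbitrarily close.

### 4.2 Polynomial-Time Estimation

**Theorem 4.3.** *There is an absolute constant $C$ such that, for all $N,M,P$ and $i\ne j$,*
$$\mathsf R_P(\hat P_{ij}^{\mathrm{cal}})\le C\,\frac{N\log^2(MN)}{n_in_j}.$$

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Let $a,b\le N/5$ and $1\le D\le\min(a,b)^2/N$. For every $M$, every estimator $\hat P_{12}$ that is a polynomial of degree at most $D$ in the observed edge indicators satisfies*
$$\sup_{P\in\mathcal P(a,b)}\mathsf R_P(\hat P_{12})\ge c\,\frac N{ab}.$$

For example, take $M$ fixed and $a=b=\lfloor N^{3/4}\rfloor$. The minimax risk has order $N^{-3/4}\log N$, and Algorithm 3 attains $N^{-1/2}\log^2N$. Polynomials of degree up to about $\sqrt N$ cannot improve on order $N^{-1/2}$.

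## 5 A Blockmodel That Is Difficult for Low-Rank Smoothing

Following [1], let $\mathrm{lowrank}_d(Y)$ retain the $d$ algebraically largest eigenvalues of $Y$. For an integer $t$, take $N=2t^5$. Form one block $S$ of size $t^5$, and $t^2$ further blocks of size $t^3$. With $S$ listed first, let the block matrix be
$$B=\tfrac14\big(\mathbf 1\mathbf 1^\top+\mathrm{diag}(0,1,\dots,1)\big).$$
This matrix is positive definite, and its rank has order $N^{2/5}$.

**Proposition 5.1.** *Fix $M$. There is $c_M>0$ such that, with probability tending to one as $t\to\infty$,*
$$\binom{|S|}2^{-1}\sum_{\{i,j\}\subset S}\big(\mathrm{lowrank}_d(\bar A+W)_{ij}-P_{ij}\big)^2\ge c_MN^{-4/5}$$
*simultaneously for all $1\le d\le N^{4/5}$ and all diagonal $W$ with entries in $[0,\sqrt N]$.*

For pairs in $S$, formula (1) would suggest $4/N$, and Lemma 4.1 gives risk at most $(16\log2+o(1))/N$. Truncation below the true rank is biased on $S$. At or above the true rank, the eigenvectors of the small blocks carry noise into $S$. The proposition allows any choice of $d$ in the stated range, even by an oracle, and it covers both diagonal augmentations of [1]. It does not cover their final clipping to $[0,1]$.

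## 6 Discussion

In the regime of Theorem 4.2, two block sizes determine the worst-case accuracy of an entry to first order. Removing all other structural assumptions from [1] multiplies their formula by $2\log(N/a)$.

The results require independent edges and exact twins. The sharp constant concerns comparable block sizes and worst-case squared error, whose hardest instances have edge probabilities near $1/2$. We make no sharpness claim for sparse graphs or very unequal blocks. Theorem 4.4 is evidence of a computational barrier, but it is a theorem only about polynomial estimators. We have not evaluated the estimators on connectome data.

## A Proofs for Theory Results

### A.1 Outline for Main Theorems

Each upper bound starts from an inequality that holds for every data sequence and controls the total error on $E_{ij}$. Symmetry then distributes the expected error equally among the pairs of $E_{ij}$.

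For the lower bounds, we hide two blocks containing vertices 1 and 2 and perturb the probabilities between them. The perturbation is centered so that the total edge count does not reveal its sign. A second moment argument shows that the sign remains undetectable up to the scale given by Lemma 4.1.

Below, $c$ and $C$ denote positive constants that may change between occurrences, except where $c$ indexes the grid of Algorithm 2.

### A.2 Proof of Lemma 4.1

Let $\theta=P_{ij}$, and let $E$ be the expert formed by the block or blocks of $i$ and $j$. It owns exactly $E_{ij}$, and its initial weight is $e^{-H_{ij}}/(2N^2)$.

Step 3 of Algorithm 1 preserves the total weight, so $w_E\le1$ throughout. The logarithms of the multipliers applied to $w_E$ therefore sum to at most $H_{ij}+\log(2N^2)$. Given the ordering and the past, each bit owned by $E$ is Bernoulli$(\theta)$. The corresponding logarithm thus has conditional mean $\mathrm{kl}(\theta,f_e^{(m)})-\mathrm{kl}(\theta,f_E)$.

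For $h\sim\mathrm{Bin}(t,\theta)$, we have $\theta\,\mathbb E(h+1)^{-1}\le(t+1)^{-1}$, and the same holds with $t-h$ and $1-\theta$. By Jensen's inequality, after $t$ owned bits,
$$\mathbb E\,\mathrm{kl}(\theta,f_E)\le\log\mathbb E\Big[\frac{\theta^2}{f_E}+\frac{(1-\theta)^2}{1-f_E}\Big]\le\log\frac{t+2}{t+1}.$$
Sum this over $m_0|E_{ij}|\le t<M|E_{ij}|$. Since $M+1\le N^2(m_0+1)$, the sum is at most
$$\log\frac{M|E_{ij}|+1}{m_0|E_{ij}|+1}\le\log(N^2|E_{ij}|)\le\log(N^4/2).$$
Hence
$$\sum_{e\in E_{ij}}\ \sum_{m>m_0}\mathbb E\,\mathrm{kl}(\theta,f_e^{(m)})\le H_{ij}+6\log N.$$

The algorithm is equivariant in law under vertex permutations. By transitivity, the inner sum is the same for all $e\in E_{ij}$. Convexity of $\mathrm{kl}(\theta,\cdot)$ and $M-m_0\ge(1-N^{-2})M$ give the second inequality of the lemma. The first is Pinsker's inequality, $\mathrm{kl}(\theta,f)\ge2(\theta-f)^2$. ∎

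### A.3 Proof of Theorem 4.2

Write $\ell=\log(N/a)$. The assumptions give $\ell\to\infty$, $\ell/a\to0$ and $\log(N/b)=\ell+O(1)$.

**Upper bound.** If vertices 1 and 2 lie in different blocks, Lemma 4.1 and $\binom Nn\le(eN/n)^n$ bound the risk by
$$\frac2{1-N^{-2}}\Big[\frac{\log(eN/n_1)}{n_2}+\frac{\log(eN/n_2)}{n_1}+\frac{6\log N}{n_1n_2}\Big].$$
If they share a block, this is multiplied by $n_1/(n_1-1)=1+o(1)$. The expression decreases in $n_1$ and $n_2$. Substituting $a$ and $b$ gives the upper bound in (2).

**The prior.** Let $n=\lfloor N/2\rfloor$, and fix disjoint vertex sets $U\ni1$ and $V\ni2$ of size $n$. Form $S\subset U$ by including vertex 1, and each other vertex of $U$ independently with probability $p$. Independently form $T\subset V$ from vertex 2 and a probability $q$. Put $u_k=\mathbf 1\{k\in S\}-p$ and $v_l=\mathbf 1\{l\in T\}-q$. For a sign $s=\pm1$ and $0<\delta\le1$, set
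$$P_{kl}=\tfrac12(1+s\delta u_kv_l)\qquad(k\in U,\ l\in V),\tag{3}$$
with all other pairs having probability $1/2$.

This model has at most five blocks, and each of $S,T$ consists of twins. Also $P_{12}=(1+s\delta')/2$, where $\delta'=\delta(1-p)(1-q)$. Write $\mu=M\delta^2$.

Let $\mathbb E_0$ refer to $P\equiv1/2$, and put $\sigma^{(m)}_{kl}=2A^{(m)}_{kl}-1$. The likelihood ratio of (3) against $P\equiv1/2$ is
$$L=\prod_m\prod_{k\in U,\,l\in V}\big(1+s\delta u_kv_l\sigma^{(m)}_{kl}\big).$$
Write $L_{\mathcal C}$ for this product restricted to pairs in $\mathcal C$. Let $S',T',u',v',L'$ come from an independent draw with the same sign, and set $X=\langle u,u'\rangle$ and $Y=\langle v,v'\rangle$. These two variables are independent, and
$$\mathbb E_0LL'=\prod_{k,l}(1+\delta^2u_ku'_kv_lv'_l)^M\le e^{\mu XY}.\tag{4}$$

For the rest of this subsection take
$$\gamma=\min(\ell,a/\ell)^{-1/4},\qquad p=(1+\gamma)a/n,\qquad q=(1+\gamma)b/n.$$
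Then $\gamma\to0$, $\gamma^2\ell\to\infty$, $\gamma^2a\to\infty$ and $\ell/a=o(\gamma)$. By Chebyshev's inequality, the event
$$\mathcal A=\{a\le|S|\le(1+2\gamma)a,\ \ b\le|T|\le(1+2\gamma)b\}$$
has probability tending to one. On it, $P\in\mathcal P(a,b)$.

**Lemma A.1.** *We have $\ell X^2/a\to0$ in probability. For each fixed $\kappa>0$ and all large $N$,*
$$\mathbb E\big[e^{\ell X^2/(16\kappa a)};\ |X|\le\kappa a\big]\le4.$$
*The same statements hold with $(Y,b)$ in place of $(X,a)$.*

*Proof.* Write $X=(1-p)^2+X_0$. Here $X_0$ is a sum of independent centered variables bounded by 1, with total variance at most $\nu=np^2\asymp a^2/N$. Thus $\ell\,\mathbb EX^2/a\le\ell(1+\nu)/a\to0$.

Bennett's inequality gives $\Pr(|X_0|\ge z)\le2e^{-I(z)}$, where $I(z)=(\nu+z)\log(1+z/\nu)-z$. Integrating this tail yields $\mathbb Ee^{I(|X_0|)/2}\le3$. The function
$$\frac{I(z)}{z^2}=\int_0^1\frac{1-x}{\nu+xz}\,dx$$
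is decreasing, and $I(z)\ge z(\log(z/\nu)-1)$. Evaluating at $z=2\kappa a$ shows that, for large $N$, $I(z)\ge\ell z^2/(4\kappa a)$ on $[0,2\kappa a]$.

On $\{|X|\le\kappa a\}$ we have $|X_0|\le2\kappa a$ and $X^2\le2X_0^2+2$. The expectation is therefore at most $3e^{\ell/(8\kappa a)}\le4$. ∎

**Truncation.** Fix $\varepsilon\in(0,1)$ and choose $\delta$ so that
$$\mu=2(1-\varepsilon)\,\ell\,(1/a+1/b).$$
Then $\delta^2\le\mu=o(\gamma)$, whatever the value of $M$. Let $\mathcal G$ be the event that $\mathcal A$ holds and
$$\log L_{S_0\times T_0}\le\tfrac12\mu|S_0||T_0|+\gamma\mu ab\qquad\text{for all }S_0\subset S,\ T_0\subset T.$$

Fix $(S,T)$ satisfying $\mathcal A$, and let $N$ be large. Under (3), the left side is a sum of $M|S_0||T_0|\le2Mab$ independent terms. Each has range at most $3\delta$ and mean
$$\mathrm{kl}\big(\tfrac{1+\delta'}2,\tfrac12\big)\le\delta^2/2+\delta^4.$$
The $\delta^4$ terms total at most $\gamma\mu ab/2$. Hoeffding's inequality and a union bound show that $\mathcal G$ fails with probability at most
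$$4^{a+b}\exp(-\gamma^2\mu ab/36).$$
This tends to zero because $\mu ab=2(1-\varepsilon)\ell(a+b)$. Consequently $\tilde L=\mathbb E_{S,T}[L\mathbf 1_{\mathcal G}]$ satisfies $\mathbb E_0\tilde L\to1$.

We next show that $\mathbb E_0\tilde L^2\le1+o(1)$. Only pairs of draws that both satisfy $\mathcal A$ contribute. For these, put $x=|S\cap S'|$ and $y=|T\cap T'|$. Uniformly over such draws,
$$X=x-p(|S|+|S'|)+np^2=x+o(a),\qquad Y=y+o(b).\tag{5}$$

**Small overlaps.** Since $a\asymp b$, we may fix $\omega>0$ so small that $2\mu\le\ell/(16\sqrt{\omega ab})$. If $x\le\omega a$, then $|X|\le2\omega a$ and $|Y|\le2b$. Moreover,
$$2\mu|XY|\le\frac{\ell X^2}{32\omega a}+\frac{\ell Y^2}{32b}.$$
By Lemma A.1, the expectation of $e^{2\mu XY}$ over this event is at most 16. The case $y\le\omega b$ is symmetric.

Lemma A.1 also gives $\mu XY\to0$ in probability. By (4) and uniform integrability, the draws with $x\le\omega a$ or $y\le\omega b$ contribute at most $1+o(1)$.

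**Large overlaps.** Suppose $x>\omega a$ and $y>\omega b$, and let $\mathcal C=(S\cap S')\times(T\cap T')$. Bound $L_{\mathcal C}$ using $\mathcal G$. Then use $\mathbb E_0L'_{\mathcal C}=1$, and treat the independent factors outside $\mathcal C$ as in (4). This gives
$$\mathbb E_0[LL'\mathbf 1_{\mathcal G}]\le\exp\Big\{\tfrac12\mu xy+\gamma\mu ab+\mu\big(XY-(1-p)^2(1-q)^2xy\big)\Big\}.$$
By (5), the last two terms in the exponent are $o(\ell a)$. The first satisfies
$$\tfrac12\mu xy=(1-\varepsilon)\ell\Big(\frac{xy}a+\frac{xy}b\Big)\le(1-\varepsilon)(1+2\gamma)\,\ell\,(x+y).$$

Now $|S\cap S'|-1\sim\mathrm{Bin}(n-1,p^2)$. Each value $x\in(\omega a,2a]$ therefore has probability at most
$$\Big(\frac{enp^2}{x-1}\Big)^{x-1}=e^{-\ell x+o(\ell a)},$$
and likewise for $y$. The large overlaps contribute at most
$$4ab\,\exp\{-\varepsilon\omega\ell(a+b)+o(\ell a)\}\to0.$$

**Conclusion.** The two moment bounds give $\mathbb E_0|\tilde L-1|\to0$, and the mass removed by truncation tends to zero. Hence, for each sign, the mixture of (3) is within $o(1)$ of $P\equiv1/2$ in total variation. This remains true after conditioning the prior on $\mathcal A$.

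The two conditioned priors are supported on $\mathcal P(a,b)$, and their values of $P_{12}$ differ by $\delta'$. The squared distances from any number to these two values sum to at least $\delta'^2/2$. Every estimator therefore has mean squared error at least $(1-o(1))\delta'^2/4$ under one of the priors. Thus $\mathsf R^*(a,b)\ge(1-o(1))\mu$. Letting $\varepsilon\downarrow0$ proves (2).

**Positive definite block matrices.** Let $w$ equal $u$ on $U$, $sv$ on $V$, and 0 on any remaining vertex. Replace (3) by $P_{kl}=(1+\delta w_kw_l)/2$ for all pairs, and take $\mu=\ell/(64\max(a,b))$. Again $P_{12}=(1+s\delta')/2$. Since $\sum_{k<l}z_kz_l\le\frac12(\sum_kz_k)^2$ for real $z_k$, the bound (4) becomes
$$\mathbb E_0LL'\le e^{\mu(X+Y)^2/2}\le e^{\mu X^2+\mu Y^2}.$$

By Lemma A.1 with $\kappa=2$, the right side tends to 1 in probability, and it has bounded second moment on the event that both draws satisfy $\mathcal A$. The preceding conclusion applies with $\mathcal A$ in place of $\mathcal G$, and gives risk at least $(1-o(1))\mu$.

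These models have positive semidefinite block matrices of order at most five, with entries in $(0,1)$. Adding an arbitrarily small multiple of the identity makes them positive definite. The risk of a $[0,1]$-valued estimator is continuous in $P$, so the lower bound persists. ∎

### A.4 Proof of Theorem 4.3

**Lemma A.2.** *Let $n'_i,n'_j$ be the block sizes in the mean graph of the input to Algorithm 2. Then*
$$\mathbb E|\bar f_{ij}-P_{ij}|\le7\sqrt{\frac{\lambda N'}{M'n'_in'_j}}.$$

*Proof.* Let $\Phi=\sum_c\operatorname{tr}\cosh(\eta R_c)$. In one round, the increment $\Delta_c$ of $R_c$ is supported on a matching and has entries in $[-1,1]$. Hence $\|\Delta_c\|\le1$, and convexity gives
$$e^{\pm\eta\Delta_c}\preceq(\cosh\eta)I\pm(\sinh\eta)\Delta_c.$$
The Golden–Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$, now yields
$$\Phi_{\mathrm{new}}\le(\cosh\eta)\,\Phi+2\sinh\eta\sum_e(A^{(m)}_e-f^{(m)}_e)\,g_e(f^{(m)}_e).$$
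Every summand is nonpositive by the choice of forecast. There are $M'N'$ rounds, $\cosh\eta\le e^{\eta^2/2}$, and initially $2\Phi=2(G+1)N'\le e^\lambda$. At termination, therefore,
$$\|R_c\|\le\lambda/\eta+\eta M'N'/2=\sqrt{2\lambda M'N'}\qquad\text{for every }c.\tag{6}$$

Let $\theta=P_{ij}$, and choose a grid point $c$ with $|c-\theta|\le1/G$. Then
$$|x-\theta|\le(x-\theta)\phi_c(x)+4/G\qquad(0\le x\le1).$$
Indeed, $(x-\theta)\phi_c(x)=|x-\theta|$ if $|x-c|\ge1/G$, and otherwise $|x-\theta|\le2/G$.

Let $E$ be the set $E_{ij}$ for the input graphs. Each forecast precedes its observation, so
$$\mathbb E\sum_{e\in E}\sum_m(f_e^{(m)}-\theta)\phi_c(f_e^{(m)})=-\mathbb E\sum_{e\in E}(R_c)_e.$$
Testing $R_c$ against the indicator vectors of the blocks gives
$$\frac1{|E|}\Big|\sum_{e\in E}(R_c)_e\Big|\le\frac{2\|R_c\|}{\sqrt{n'_in'_j}},$$
whether or not the two blocks coincide. The random labelling makes the risk the same for every $e\in E$. By (6) and the triangle inequality,
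$$\mathbb E|\bar f_{ij}-\theta|\le2\sqrt{\frac{2\lambda N'}{M'n'_in'_j}}+\frac4G.$$
Finally, $\lambda N'/(M'n'_in'_j)\ge1/G\ge1/G^2$ and $2\sqrt2+4<7$. ∎

*Proof of the theorem.* Suppose that $k'\ge k$ independent estimates in $[0,1]$ each have mean absolute error at most $\beta$. Each errs by more than $16\beta$ with probability at most $1/16$. Their median does so with probability at most $2^{k'}16^{-k'/2}\le e^{-\lambda}$. Its mean squared error is therefore at most
$$256\beta^2+e^{-\lambda}.\tag{7}$$

If $M\ge k$, the batches are independent and each contains at least $M/(2k)$ graphs. Lemma A.2 gives $\beta^2\le C\lambda^2N/(Mn_in_j)$.

Suppose $M<k$, so that $J\le6\lambda/M$. Fix a large absolute constant $C_0$. The risk is always at most $4M$, so we may assume $n_in_j\ge C_0\lambda^2N/M$. Then $n_i/J$, $n_j/J$ and $N/J$ are all at least $C_0\lambda/6$.

By Chernoff's inequality, outside an event of probability $3Je^{-3\lambda}\le e^{-\lambda}$, every induced subgraph satisfies
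$$N'\le4N/J,\qquad n'_i\ge n_i/(4J),\qquad n'_j\ge n_j/(4J).$$
Here we used that twins remain twins in an induced subgraph.

Subgraphs taken from the same graph share only the pair $\{i,j\}$. Each run has $M'=1$, so its output for that pair is computed before the shared bit is read. Given the groups, the $MJ\ge k$ outputs are therefore independent. Lemma A.2 gives
$$\beta^2\le C\lambda JN/(n_in_j)\le C\lambda^2N/(Mn_in_j).$$

In both cases, (7) bounds the risk by $C\lambda^2N/(n_in_j)+8Me^{-\lambda}$. The last term equals $2/N^2$ and is absorbed in the first. ∎

### A.5 Proof of Theorem 4.4

Use (3) with $s=1$, $p=a/n$, $q=b/n$ and $\mu=c_0N/(ab)$, where $c_0\le1$ is a small constant. The assumptions give $p,q\le1/2$ and $ab\ge N$. Hence $\delta\le1$ and $\delta'\ge\delta/4$.

Condition the prior on $|S|\ge a$ and $|T|\ge b$. Each event has probability at least $1/2$, because a binomial distribution with integer mean has that mean as a median. Let $\mathbb Q$ be the resulting law of the data.

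The products $\sigma_F$, over sets $F$ of observed bits, are orthonormal under $\mathbb E_0$. If $F$ involves a pair outside $U\times V$, then $\mathbb E_{\mathbb Q}\sigma_F=0$. Otherwise,
$$(\mathbb E_{\mathbb Q}\sigma_F)^2=\mathbb E\prod_{(m,k,l)\in F}\delta^2u_ku'_kv_lv'_l,$$
with both draws taken from the conditioned prior. The right side is also a square when $F$ has repeated elements. Every monomial in the expansion of $(\mu XY)^d$ thus has nonnegative expectation, and
$$\Lambda:=\sum_{|F|\le D}(\mathbb E_{\mathbb Q}\sigma_F)^2\le1+\sum_{d=1}^D\frac{\mu^d\,\mathbb E|XY|^d}{d!}.$$

Removing the conditioning costs a factor of at most 16 in each expectation. Without conditioning, Bernstein's inequality gives, for $1\le d\le D$,
$$(\mathbb E|X|^d)^{1/d}\le C\big(\sqrt{da^2/N}+d\big)\le Ca\sqrt{d/N},$$
and likewise for $Y$. Since $d!\ge(d/e)^d$,
$$\Lambda\le1+16\sum_{d\ge1}(C\mu ab/N)^d\le4$$
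when $c_0$ is small enough.

Let $\varrho^2$ be the worst-case mean squared error of the polynomial $\hat P_{12}$, and put $g=\hat P_{12}-1/2$. The constant matrix $1/2$ belongs to $\mathcal P(a,b)$, so $\mathbb E_0g^2\le\varrho^2$. Expanding $g$ in the $\sigma_F$ and applying Cauchy–Schwarz gives
$$\delta'/2-\varrho\le\mathbb E_{\mathbb Q}g\le\sqrt\Lambda\,\varrho\le2\varrho.$$
Hence $\varrho\ge\delta/24$, and $4M\varrho^2\ge\mu/144$. ∎

### A.6 Proof of Proposition 5.1

Constants here may depend on $M$. Let $T_1,\dots,T_r$ be the small blocks, where $r=t^2$, and let $T$ be their union. Complete the diagonal of the mean graph by writing
$$P=\tfrac14\Big(\mathbf 1\mathbf 1^\top+\sum_h\mathbf 1_{T_h}\mathbf 1_{T_h}^\top\Big).$$
Put $Z_0=\bar A-P$, $Z=Z_0+W$, $Y=P+Z$ and $F=\mathrm{lowrank}_d(Y)$.

Let $Q$ project onto the vectors supported on $S$ with sum zero. Let $\Pi$ project onto the vectors in the span of the $\mathbf 1_{T_h}$ with sum zero. Then $PQ=0$ and $QW\Pi=0$.

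With probability tending to one,
$$\|Z_0\|\le C\sqrt N,\quad\|Z_0\|_F^2\ge cN^2,\quad\|QZ_0\Pi\|_F^2\ge cNr,\quad\max_i\|\Pi Z_0Qe_i\|^2\le Cr\log N.\tag{8}$$
The first is the standard norm bound for a symmetric matrix with independent, bounded, centered off-diagonal entries and bounded diagonal. The second and third follow from Chebyshev's inequality. For the third, only the iid entries of $Z_0$ in $S\times T$ appear, and the quadratic form has mean $3(t^5-1)(r-1)/(16M)$ and variance $O(Nr)$. The fourth follows from Hoeffding's inequality applied to each $t^{-3/2}\mathbf 1_{T_h}^\top Z_0Qe_i$. The rest of the proof is deterministic on (8).

*The spectrum.* The absolute eigenvalues of $Z_0$ sum to at least $\|Z_0\|_F^2/\|Z_0\|\ge cN^{3/2}$, while $|\operatorname{tr}Z_0|\le N$. So $Z_0$ has at least $cN$ positive eigenvalues. The same holds for $Y\succeq Z_0$, and hence $F\succeq0$ for $d\le N^{4/5}$.

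On the range of $\Pi$, the matrix $P$ has eigenvalue $t^3/4$, with multiplicity $r-1$. On the span of $\mathbf 1_S$ and $\mathbf 1_T$, its eigenvalues are $(1+o(1))t^5/2$ and $(1+o(1))t^3/8$. The latter has unit eigenvector $(\mathbf 1_S-\mathbf 1_T)/\sqrt N+o(1)$. All other eigenvalues vanish.

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $Y$, with unit eigenvectors $\hat u_k$. Put $x=t^{-5/2}\mathbf 1_S$ and $\hat\Pi=\sum_{k=2}^r\hat u_k\hat u_k^\top$. Since $\|Z\|=O(t^{5/2})=o(t^3)$, the Weyl and Davis–Kahan inequalities give
$$s_2,\dots,s_r\sim t^3/4,\qquad s_{r+1}\sim t^3/8,\qquad\|\hat\Pi-\Pi\|\to0,\qquad\langle x,\hat u_{r+1}\rangle^2\to\tfrac12.$$
They also give $|s_k|\le\|Z\|$ for $k>r+1$.

*Ranks $d\le r$.* Here
$$x^\top(P-F)x\ge\sum_{k>d}s_k\langle x,\hat u_k\rangle^2-\|Z\|\ge(1-o(1))\,t^3/16.$$
The entries of $P-F$ on $S\times S$ thus sum to at least $ct^8$. The diagonal contributes at most $t^5/4$, because $F\succeq0$. The average off-diagonal error is therefore at least $ct^{-2}$, and its mean square is at least $ct^{-4}$.

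*Ranks $r<d\le N^{4/5}$.* Here $F\succeq t^{-3}Y\hat\Pi Y$. The matrix $\Gamma=QZ\Pi ZQ$ is positive semidefinite and supported on $S\times S$. Since $PQ=0$ and $YQ=ZQ$,
$$\langle F-P,\Gamma\rangle\ge t^{-3}\|\hat\Pi ZQZ\Pi\|_F^2.$$
By (8),
$$\|\Pi ZQZ\Pi\|_F\ge\operatorname{tr}(\Pi ZQZ\Pi)/\sqrt r\ge cN\sqrt r.$$
Replacing the first $\Pi$ by $\hat\Pi$ changes this norm by $o(N\sqrt r)$. Therefore $\langle F-P,\Gamma\rangle\ge cN^2r/t^3\ge ct^9$.

Weyl's inequality gives $\operatorname{tr}F\le\operatorname{tr}P+d\|Z\|\le Ct^{13/2}$. By (8), the diagonal contributes at most
$$\operatorname{tr}F\cdot\max_i\Gamma_{ii}\le Ct^{17/2}\log t=o(t^9)$$
to the inner product. Also $\|\Gamma\|_F\le\|Z\|^2\sqrt r\le Ct^6$. By Cauchy–Schwarz, the off-diagonal part of $F-P$ on $S\times S$ has Frobenius norm at least $ct^3$. Its mean square is again at least $ct^{-4}$, which has order $N^{-4/5}$. ∎

Both diagonal augmentations of [1] are among the matrices $W$ allowed here. The first has entries in $[0,1]$. The second is the diagonal of the resulting $F$, and on (8) it satisfies $0\le F_{ii}\le\sqrt{(Y^2)_{ii}}\le\sqrt N$.
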